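# MINIMAX ESTIMATION AND INFERENCE FOR HIGH-DIMENSIONAL LINEAR REGRESSION WITH BLOCKS MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study $s$-sparse linear regression with $n$ supervised and $N$ unsupervised samples, when blocks of covariates are missing at random and no sample need be complete. Using sparse linear imputation, Xue, Ma and Li (2025) obtained the rate $\sqrt{s\log p/n}+s^{3/2}\sqrt{\log p/(n+N)}$, and asymptotic normality when $N\gg ns^2\log p$. We improve the rate to $\sqrt{s\log p/n}+s^{3/2}\log p/(n+N)$, over a wider range of $s$. We also obtain asymptotically exact root-$n$ confidence intervals in polynomial time when $n+N\gg s^2\log^2p+\sqrt n\,s^{3/2}\log p$. For large $p$ and patterns without complete cases, a sample size of this order is necessary. In that setting the estimation rate is minimax throughout the earlier range, and whenever its second term is polynomially small in $p$.

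## 1. Introduction

Studies that combine imaging, genomic and clinical measurements seldom record every modality on every subject. Which modalities are recorded often depends on what is already known about the subject. The sample then falls into groups with different missing blocks and different covariate distributions. An association that cannot be seen in one group must be learned in another and carried across. This paper determines the cost of that transfer.

The model is
$$Y=X^\top\beta+\epsilon,\qquad X\in\mathbb R^p,\quad \|\beta\|_0\le s.$$
Each subject has a group label $\xi\in[1:R]$, and in Group $r$ only the covariates indexed by $a(r)$ are recorded. The response is recorded for $n$ supervised subjects and is absent for $N\ge0$ unsupervised subjects. Put $M=n+N$.

The blocks are missing completely at random (MCAR) if $\xi$ is independent of $X$. They are missing at random (MAR) if $\xi$ depends on $X$ only through the covariates recorded in all groups. We work under MAR and do not model this dependence.

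### 1.1 Related Works

Building on the blockwise imputation of Xue and Qu (2021), Xue, Ma and Li (2025) proved the two theorems that we improve. To our knowledge, these are the best available guarantees under MAR with high-dimensional missing blocks and no complete cases. Tang et al. (2026) give root-$n$ inference under MAR when the missing blocks have fixed dimension.

More is known under MCAR, where each covariance can be estimated from the available pairs (Yu et al., 2020). Risebrow and Berrett (2026) found the minimax rate, which for finitely many balanced groups is the complete-data rate $\sqrt{s\log p/n}$. Song, Lin and Zhou (2024) and Long, Wu and Xia (2026) construct confidence intervals without imputation. Under MAR, however, available-pair covariances are biased.

### 1.2 Main Contributions

We let the imputation regressions have their own sparsity $d$. For $d=s$, the comparison is as follows.

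| | Xue, Ma and Li (2025) | This paper |
|---|---|---|
| Range | $s^2\log p\ll n$ | $s\log p\ll n$, $s^{3/2}\log p\ll M$ |
| $\ell_2$ error beyond $\sqrt{s\log p/n}$ | $s^{3/2}\sqrt{\log p/M}$ | $s^{3/2}\log p/M$ |
| Complete-data rate | $N\gtrsim ns^2$ | $M\gtrsim s\sqrt{n\log p}$ |
| Asymptotic normality | $s\log p\ll\sqrt n$, $N\gg ns^2\log p$ | $M\gg s^2\log^2p+\sqrt n\,s^{3/2}\log p$ |

Theorem 3 gives the corresponding lower bounds. They show that MAR is polynomially harder than MCAR in part of this range. The estimator with the optimal $\ell_2$ rate searches over supports. A second estimator runs in polynomial time, also improves the earlier rate, and suffices for inference. Section 3 compares the assumptions.

The upper bounds rest on two devices. We treat the imputation error as an additional parameter, which makes the estimating equations exactly unbiased. We then invert their population Jacobian approximately, without assuming that its inverse is sparse.

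Several ingredients are borrowed. The first device is related to orthogonal scores (Chernozhukov et al., 2018), residual balancing (Athey, Imbens and Wager, 2018) and projected estimating equations (Neykov et al., 2018). The second is a thresholded version of the golfing scheme of Gross (2011). Combining directional estimates by a min–max fit is standard; see Catoni and Giulini (2017). The first of our two lower-bound constructions adapts Ren et al. (2015) and Cai and Guo (2017).

### 1.3 Notation

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and $e_j$ for a coordinate vector. Expectation given $\xi=r$ is $E_r$. Let $\Sigma_r=E_r(XX^\top)$, $\Sigma=E(XX^\top)$, and, for $s,d\ge1$,
$$\lambda=\sqrt{\log p/n},\qquad \tau=\sqrt{\log p/M},\qquad \Delta=\sqrt s\,d\,\tau^2 .$$
Constants $c,C>0$ depend only on $R$ and the constants in the assumptions. Limits are taken as $n,p\to\infty$.

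## 2. Parameter Estimation using Augmented Estimating Equations

### 2.1 Blockwise Imputation

Let $a(r,k)=a(r)\cap a(k)$. For an incomplete Group $r$, let $\mathcal G(r)$ contain those $k$ with $a(r)^c\subseteq a(k)$ and $a(r,k)\ne\emptyset$. For a complete group, let $\mathcal G(r)=\{r\}$. We index the pairs $(r,k)$ with $k\in\mathcal G(r)$ by $\ell$, and write $A=A_\ell=a(r,k)$. The imputation model, stated as (C5) below, gives
$$E(X\mid X_A)=\Pi_\ell^\top X_A,$$
where the columns $\pi_j$ of $\Pi_\ell\in\mathbb R^{|A|\times p}$ are $d$-sparse and $\|\Pi_\ell\|\le C_0^2$.

Within each group, split the supervised samples evenly into $\mathcal S_1,\mathcal S_2,\mathcal S_3$. Pool the covariates of $\mathcal S_3$ with the unsupervised samples, and split the pool evenly into $\mathcal U_0,\dots,\mathcal U_3$.

Each $X_j$ with $j\notin A$ is recorded together with $X_A$ in Group $r$ or Group $k$. Averaging over that group in $\mathcal U_0$, compute the Dantzig selector (Candès and Tao, 2007)
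$$\check\pi_j\in\arg\min\{\|\pi\|_1:\ \|\operatorname{ave}X_A(X_j-X_A^\top\pi)\|_\infty\le\kappa_0\tau\}.$$
For $j\in A$, let $\check\pi_j$ be the known coordinate vector $\pi_j$. Let $\hat\Pi_\ell=(\hat\pi_1,\dots,\hat\pi_p)$ minimize $\max_j\|\hat\pi_j-\check\pi_j\|_1$ subject to $\|\hat\Pi_\ell\|\le C_0^2$. This is a convex program.

The imputed vector $\hat X_\ell$ has entries $X_j$ for $j\in a(r)$ and $\hat\pi_j^\top X_A$ otherwise. Put $U_\ell=X-\hat X_\ell$. Then $\hat X_\ell$ is observable in Group $r$, and $U_\ell$ is observable in Group $k$.

### 2.2 Construction of the Estimating Equations

From now on, expectations treat $\hat\Pi_\ell$ as fixed. Let $D_\ell$ be $\Pi_\ell-\hat\Pi_\ell$ with its columns in $a(r)$ set to zero. For $b\in\mathbb R^p$ and $\delta=(\delta_\ell)_\ell$ with $\delta_\ell\in\mathbb R^{|A_\ell|}$, define a linear map $J$ and a vector $\mu$ by stacking over $\ell$:
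$$J(b,\delta)=\begin{pmatrix}E_r\{X_A(\hat X_\ell^\top b+X_A^\top\delta_\ell)\}\\ E_k\{X_A(U_\ell^\top b-X_A^\top\delta_\ell)\}\end{pmatrix}_\ell,\qquad \mu=\begin{pmatrix}E_r(X_AY)\\0\end{pmatrix}_\ell .$$
We show in Section S1 that
$$J(\beta,\delta^*)=\mu,\qquad\text{where }\delta^*_\ell=D_\ell\beta. \tag{2.1}$$
Thus the whole effect of imputation is carried by $\delta^*$.

Replacing expectations by group averages gives unbiased estimates of $J$ that use no responses. Let $\hat J$ be the estimate from $\mathcal U_1$, and let $\hat\mu$ be the estimate of $\mu$ from $\mathcal S_1$. For $t\ge1$, let $\hat J_t$ and $\hat J_t'$ be estimates from mutually disjoint batches of $\mathcal U_3$, each containing a fraction $1/(4t^2)$ of every group.

### 2.3 Projection Vectors and the Proposed Estimators

For a unit vector $u\in\mathbb R^p$, we seek $v$ with $J^\top v\approx(u,0)$, so that $v^\top\mu\approx u^\top\beta$. Fix $m\in\{1,s\}$ and a constant $\kappa\ge1$, and define the norms
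$$f_0(x)=\tau(\|x\|_1+\sqrt m\|x\|_2),\qquad f(b,\delta)=f_0(b,\delta)+12\kappa^2d\tau^2\|b\|_1 .$$
For a norm $g$, let $\operatorname{prox}_g(y)$ minimize $\|x-y\|_2^2/2+g(x)$. For multiples of $f_0$ and $f$, this is soft thresholding followed by radial shrinkage. Set
$$\hat P(b,\delta)=(\hat\Pi_\ell b+\delta_\ell,\,-\delta_\ell)_\ell,\qquad \eta=\frac1{8\kappa^{11}},\qquad \rho=\Big(1-\frac\eta{4\kappa}\Big)^{1/2},\qquad \omega_t=2\kappa t^{3/2}\rho^{t-1}.$$
Let $t_*$ be the least $t$ with $\rho^t\le\sqrt m\,\tau$. Starting from $\tilde u_1=(u,0)$, compute for $t=1,\dots,t_*$
$$\begin{aligned}u_t&=\operatorname{prox}_{\omega_tf}(\tilde u_t),& y_t&=\operatorname{prox}_{\omega_tf_0}(\hat J_tu_t),\\ z_t&=\hat Pu_t+\kappa^3y_t,&\tilde u_{t+1}&=u_t-\eta(\hat J_t')^\top z_t .\end{aligned}$$
The projection vector is $v_m(u)=\eta\sum_{t\le t_*}z_t$. Here $u_t$ is the part of the target not yet reproduced. The term $y_t$ ensures progress even when $\hat\Pi_\ell$ is inconsistent in operator norm.

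Let $\mathcal N$ be a union of $1/2$-nets of the unit spheres on all supports of size $\min(2s,p)$, with $|\mathcal N|\le(5p)^{2s}$. Our two estimators are
$$\hat\beta\in\arg\min_{\|b\|_0\le s}\ \max_{u\in\mathcal N}|u^\top b-v_s(u)^\top\hat\mu|,$$
$$\check\beta\in\arg\min\Big\{\|b\|_1:\ \max_j|v_1(e_j)^\top\{\hat\mu-\hat J(b,0)\}|\le\kappa_1(\lambda+\Delta)\Big\}.$$
The second is a linear program.

### 2.4 Bias-Correction

Let $\bar\beta$ be either estimator. Fix $j$, and write $v_1(e_j)=(v_\ell,v_\ell')_\ell$ in the block form of $\mu$. Define
$$\varphi_r=\sum_{\ell=(r,\cdot)}(v_\ell^\top X_{A_\ell})(Y-\hat X_\ell^\top\bar\beta),\qquad \varphi_k'=\sum_{\ell=(\cdot,k)}(v_\ell'^\top X_{A_\ell})\,U_\ell^\top\bar\beta .$$
With a second subscript denoting the group, the bias-corrected estimator is
$$\tilde\beta_j=\bar\beta_j+\sum_r\operatorname{ave}_{\mathcal S_{2,r}}\varphi_r-\sum_k\operatorname{ave}_{\mathcal U_{2,k}}\varphi_k' .$$

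## 3. Theoretical Justifications

Fix $R$ and a constant $C_0\ge\max(R,10)$. For a given missing pattern, let $\mathcal P(s,d)$ be the class of distributions satisfying the following conditions.

**(C1)** The subjects are independent copies of $(X,\epsilon,\xi)$. The blocks are MAR and the response is MCAR. The error is centered and independent of $(X,\xi)$, with $\|\epsilon\|_{\psi_2}\le C_0$ and $E\epsilon^2\ge1/C_0$.

**(C2)** $P(\xi=r)\ge1/C_0$ for all $r$, and $\bigcup_\ell A_\ell=[1:p]$.

**(C3)** Given $\xi=r$, $\|u^\top X\|_{\psi_2}\le C_0\|u\|_2$ for all $u$. The eigenvalues of $\Sigma_r$ lie in $[1/C_0,C_0]$.

**(C4)** $\|\beta\|_0\le s$ and $\|\beta\|_2\le C_0$.

**(C5)** For $k\in\mathcal G(r)$ and $j\notin a(r)$, $E(X_j\mid X_{a(r,k)})$ is linear with at most $d$ nonzero coefficients.

Condition (C5) is the model behind the imputation step of Xue, Ma and Li (2025), with $d=s$. They invoke linearity in their Remark 3. To control that step, their (A3) requires the regression of $X_j$ on all other covariates to be sparse. We place sparsity directly on the regressions that are fitted. Neither sparsity condition formally implies the other.

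Some imputation model is unavoidable. Suppose that $\xi$ is a function of an always recorded covariate, that $X_1$ is always recorded, and that distinct covariates $X_{j_r}$ are missing in the respective groups. Let $X_{j_r}=\varepsilon_r-bX_1I(\xi=r)$ with independent noise $\varepsilon_r$, and let $Y=bX_1+\sum_rX_{j_r}+\epsilon$. The observed data then do not depend on $b$.

Condition (C3) is imposed within groups. Given (C2), it follows from its unconditional version under MCAR, for Gaussian $X$, or when $P(\xi=r\mid X)$ is bounded below. We do not use their (A6) or the eigenvalue inequality in their (A5). The rest of (A5) asks for $k_1,k_2\in\mathcal G(r)$ with $a(k_1)\cup a(k_2)=[1:p]$. This implies the covering in (C2), through the sets $a(r,k_1)$, $a(r,k_2)$ and $a(k_1,k_2)$.

The tuning constants $\kappa_0,\kappa,\kappa_1$ are chosen sufficiently large, in that order, and then $c_0>0$ is chosen sufficiently small. All depend only on $(C_0,R)$. We assume
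$$s\lambda^2\le c_0,\qquad \Delta\le c_0. \tag{3.1}$$

**Theorem 1.** *Under (C1)–(C5) and (3.1), the following hold with probability at least $1-Cp^{-2}$.*

*(a) We have $\|\hat\beta-\beta\|_1\le\sqrt{2s}\,\|\hat\beta-\beta\|_2$ and*
$$\|\hat\beta-\beta\|_2\le C\Big(\sqrt{\frac{s\log p}n}+\frac{\sqrt s\,d\log p}{n+N}\Big).$$

*(b) If also $s(\tau+d\tau^2)\le c_0$, then $\|\check\beta-\beta\|_q\le Cs^{1/q}(\lambda+\Delta)$ for $q=1,2,\infty$.*

Take $d=s$ and $s^2\log p\ll n$, as in the earlier Theorem 1. The second term in (a) is then negligible, so the complete-data rate is attained even with $N=0$. Part (b) also applies in this range. Its second term in $\ell_2$ is $s^2\log p/M$, which is the earlier second term multiplied by $\sqrt{s\log p/M}=o(1)$.

The main step is the following property of the projection vectors.

**Proposition 1.** *Assume (C1)–(C5) and (3.1). Let $m\in\{1,s\}$, and fix at most $p^{4m}$ unit vectors $u$. With probability at least $1-Cp^{-2}$, each of them satisfies $\|v_m(u)\|_2\le C$ and*
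$$|u^\top b-v_m(u)^\top J(b,\delta)|\le Cf(b,\delta)\qquad\text{for all }(b,\delta).$$

The next theorem uses the standard error $\hat\sigma_j$ defined in (4.1).

**Theorem 2.** *Assume (C1)–(C5) and (3.1). Take $\bar\beta=\hat\beta$, or $\bar\beta=\check\beta$ under the condition of Theorem 1(b). Uniformly over $j$ and $\mathcal P(s,d)$,*
$$\tilde\beta_j-\beta_j=O_P\big(n^{-1/2}+s\lambda\tau+\Delta\big).$$
*If moreover*
$$n+N\gg s^2\log^2p+d\sqrt{sn}\,\log p, \tag{3.2}$$
*then $(\tilde\beta_j-\beta_j)/\hat\sigma_j\to N(0,1)$ in distribution, and $c\le n\hat\sigma_j^2\le C$ with probability tending to one, again uniformly.*

Conditions (3.1) and (3.2) give $s\tau\to0$ and $sd\tau^2=\sqrt s\Delta\le\sqrt n\Delta\to0$. The polynomial-time estimator $\check\beta$ can therefore always be used for inference.

For $d=s\ll\sqrt n/\log p$, condition (3.2) reduces to $n+N\gg\sqrt n\,s^{3/2}\log p$. This is smaller than the earlier requirement by a factor of $\sqrt{ns}$. Xue, Ma and Li (2025) suggested that $N\gtrsim n\log p$ is likely necessary within their framework. Our procedure needs no unsupervised samples when $s^{3/2}\log p\ll\sqrt n$.

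For the lower bounds, put $\theta=1$ if $sd\log p\le M$, and $\theta=\{\log(1/\Delta)/\log p\}^{1/2}$ otherwise.

**Theorem 3.** *Consider any pattern with the covering in (C2) in which every group misses at least $s$ covariates. Suppose that at least $c_1p$ covariates, including $X_1$, are always recorded, for a constant $c_1>0$. Assume (3.1), $s\ge2R$ and $sd\le p^{1/4}$. For large $p$, with infima over all estimators,*
$$\inf_{\hat b}\sup_{\mathcal P(s,d)}P\{\|\hat b-\beta\|_2\ge c(\sqrt s\lambda+\theta\Delta)\}\ge\tfrac13,$$
$$\inf_{\hat b_1}\sup_{\mathcal P(s,d)}P\{|\hat b_1-\beta_1|\ge c(n^{-1/2}+s\lambda\tau+\theta\Delta)\}\ge\tfrac13 .$$
*If $sd\log p\le M$, both bounds persist when $X$ must also be centered and each row of $\Sigma^{-1}$ may have at most $\max(s,d)$ nonzero off-diagonal entries.*

Three consequences hold in this setting. First, the rates in Theorems 1(a) and 2 are minimax up to constants if $sd\log p\le M$, or if $\Delta\le p^{-a}$ for a fixed $a>0$. Otherwise the gap is at most $\sqrt{\log p}$.

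Second, the order in (3.2) is necessary for root-$n$ estimation when $s\log p\ll n$. Indeed, $sd\log p>M$ would give $\theta\Delta\ge(s\log p)^{-1/2}\gg n^{-1/2}$. A root-$n$ estimator thus requires $\theta=1$ and $s\lambda\tau+\Delta\lesssim n^{-1/2}$, which is (3.2) with $\gtrsim$ in place of $\gg$.

Third, let $N=0$ and $d=s\asymp n^a$ with $1/2<a<2/3$, and let $p$ be a sufficiently large power of $n$. The minimax rate is then $s^{3/2}\log p/n$, which is polynomially slower than the MCAR rate of Risebrow and Berrett (2026).

## 4. Confidence Intervals and Statistical Tests

Using sample variances on the indicated sets, define
$$\hat\sigma_j^2=\sum_r\frac{\widehat{\operatorname{var}}_{\mathcal S_{2,r}}(\varphi_r)}{|\mathcal S_{2,r}|}+\sum_k\frac{\widehat{\operatorname{var}}_{\mathcal U_{2,k}}(\varphi'_k)}{|\mathcal U_{2,k}|}. \tag{4.1}$$
The second sum accounts for learning the missing blocks from other groups.

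Let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. Under the conditions of Theorem 2 and (3.2), the interval $\tilde\beta_j\pm z_{\alpha/2}\hat\sigma_j$ has length of order $n^{-1/2}$, and its coverage tends to exactly $1-\alpha$, uniformly over $\mathcal P(s,d)$. Rejecting $H_0:\beta_j=b_j$ when $b_j$ lies outside the interval gives asymptotic level $\alpha$. The power tends to one when $\sqrt n|\beta_j-b_j|\to\infty$.

## 5. Discussion

Under MAR, the cost of imputation is a product of two errors. One is the $\ell_1$ error $\sqrt s\,d\tau$ of the imputed signal. The other is the accuracy $\tau$ with which the groups can be balanced. Theorem 3 shows that this product belongs to the problem itself.

Several questions remain. We do not know whether Theorem 1(a) can be attained in polynomial time throughout (3.1), or whether $\theta$ can be removed. The lower bound uses many always recorded covariates, and faster rates may be possible when there are few. Our tuning uses upper bounds on $s$, $d$ and $C_0$, and its constants were chosen for the proofs. We claim optimal rates, and make no claim about the smallest asymptotic variance or finite-sample performance.

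## Supplementary Material

### S1. Preliminary Lemmas

We may assume that $p$ is large. In Sections S1–S4 we condition on the group labels. By Chernoff's bound and (3.1), with probability at least $1-Cp^{-2}$, each $\mathcal S_i$ contains at least $cn$ members of every group, and each $\mathcal U_i$ at least $cM$. We work on this event.

If $j\in a(r)\setminus A$, then $j\notin a(k)$ and $r\in\mathcal G(k)$. Hence (C5) covers every $j\notin A$. Since $A$ contains the always recorded covariates, MAR gives $E(X\mid X_A,\xi)=\Pi_\ell^\top X_A$. Consequently
$$E_g(X_AX^\top)=(\Sigma_g)_{AA}\Pi_\ell\qquad\text{for every group }g, \tag{S.1}$$
and $\|\Pi_\ell\|\le C_0^2$. It follows that $E_g(X_AU_\ell^\top)=(\Sigma_g)_{AA}D_\ell$. Therefore $J=SP$, where
$$S=\operatorname{diag}\{(\Sigma_r)_{AA},(\Sigma_k)_{AA}\}_\ell,\qquad P(b,\delta)=\big((\Pi_\ell-D_\ell)b+\delta_\ell,\ D_\ell b-\delta_\ell\big)_\ell .$$
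In particular,
$$J\big(b,(D_\ell b)_\ell\big)=\big(E_r(X_AX^\top b),\,0\big)_\ell . \tag{S.2}$$
Taking $b=\beta$ proves (2.1).

We use Bernstein's inequality in the following form (Vershynin, 2018, Sections 2.7–2.8). An average of $n'$ independent copies of a product $V_1V_2$ differs from its mean by at most $C\|V_1\|_{\psi_2}\|V_2\|_{\psi_2}\sqrt{y/n'}$, with probability at least $1-2e^{-y}$, for $0<y\le n'$. Since $\|\hat\Pi_\ell\|\le C_0^2$, for fixed $w,x$ this gives
$$|w^\top(\hat J-J)x|\le C\|w\|_2\|x\|_2\sqrt{y/n'},\qquad |w^\top(\hat\mu-\mu)|\le C\|w\|_2\sqrt{y/n'}, \tag{S.3}$$
each with probability at least $1-Ce^{-y}$. Here $n'$ is the smallest group size in the sample used. The first bound also holds for $\hat J_t$ and $\hat J_t'$.

We also use the following *sparse decomposition*. Every $w$ is a sum of $m$-sparse vectors whose $\ell_2$ norms total at most $\|w\|_2+\|w\|_1/\sqrt m$. To see this, sort the entries by magnitude and cut them into blocks of size $m$. The $\ell_2$ norm of each block after the first is at most $m^{-1/2}$ times the $\ell_1$ norm of its predecessor.

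**Lemma 1.** *With probability at least $1-Cp^{-2}$, we have $\|\hat\pi_j-\pi_j\|_1\le Cd\tau$ for all $j$ and $\ell$. On this event, for large $\kappa$ and all $x=(b,\delta)$,*
$$\|J\|,\ \|\hat P\|,\ \|P-\hat P\|\le\kappa,\qquad \langle Jx,Px\rangle\ge\|x\|_2^2/\kappa,\qquad \|(P-\hat P)x\|_1\le\kappa d\tau\|b\|_1 .$$

*Proof.* The first claim is the usual argument for the Dantzig selector. By (S.1) and Bernstein's inequality, every $\pi_j$ is feasible. Then $h=\check\pi_j-\pi_j$ satisfies $\|h\|_1\le2\sqrt d\|h\|_2$ and $h^\top\hat\Sigma h\le2\kappa_0\tau\|h\|_1$, where $\hat\Sigma$ is the relevant sample second-moment matrix.

Bernstein's inequality over $1/4$-nets gives $|w^\top(\hat\Sigma-E\hat\Sigma)w'|\le C\sqrt d\tau$ for all $d$-sparse unit vectors $w,w'$. By the sparse decomposition,
$$h^\top\hat\Sigma h\ge(C_0^{-1}-9C\sqrt d\tau)\|h\|_2^2\ge c\|h\|_2^2 .$$
Thus $\|h\|_1\le Cd\tau$. Since $\Pi_\ell$ is feasible in the definition of $\hat\Pi_\ell$, passing to $\hat\pi_j$ at most doubles the maximal error.

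The operator norm bounds follow from $\|\Pi_\ell\|,\|\hat\Pi_\ell\|\le C_0^2$. The $\ell_1$ bound follows from
$$(P-\hat P)x=\big((\Pi_\ell-\hat\Pi_\ell-D_\ell)b,\ D_\ell b\big)_\ell .$$

The two blocks of $Px$ indexed by $\ell$ sum to $\Pi_\ell b$. Averaging (S.1) over groups gives $(\Sigma b)_A=\Sigma_{AA}\Pi_\ell b$. By the covering in (C2),
$$\|b\|_2^2\le C\|\Sigma b\|_2^2\le C\sum_\ell\|\Pi_\ell b\|_2^2\le C\|Px\|_2^2 .$$
Also $\|\delta_\ell\|_2\le\|Px\|_2+\|D_\ell\|\|b\|_2$. Hence $\langle Jx,Px\rangle\ge\|Px\|_2^2/C_0\ge c\|x\|_2^2$. ∎

We henceforth condition on $\mathcal U_0$ and work on this event. It implies
$$\|\delta^*\|_2\le C,\qquad \tau\|\delta^*\|_1\le C\Delta . \tag{S.4}$$
Since $t_*\le C\log\{1/(m\tau^2)\}$ and $m\tau^2\le c_0$, we can make $t_*^{3/2}\sqrt m\,\tau$ as small as we wish by decreasing $c_0$.

**Lemma 2.** *For large $\kappa$, $t\le t_*$ and fixed $x$, with probability at least $1-p^{-10mt}$,*
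$$|\langle(\hat J_t-J)x,w\rangle|\le\kappa t^{3/2}\|x\|_2f_0(w)\qquad\text{for all }w.$$
*The same holds for $(\hat J_t'-J)^\top$.*

*Proof.* Use (S.3) with $n'\ge cM/t^2$ and $y=Cmt\log p\le n'$. Take a union bound over $1/2$-nets on all supports of size $m$, which contain at most $(Cp)^m$ points in total. This gives the bound $Ct^{3/2}\sqrt m\tau\|x\|_2$ for every $m$-sparse unit vector $w$, with $C$ not depending on $\kappa$. Now apply the sparse decomposition. ∎

**Lemma 3.** *Let $g$ be a norm, and suppose $|\langle y-y_0,w\rangle|\le g(w)/2$ for all $w$. Then $\hat y=\operatorname{prox}_g(y)$ satisfies $|\langle\hat y-y_0,w\rangle|\le3g(w)/2$ for all $w$, and*
$$\|\hat y\|_2^2\le\langle y_0,\hat y\rangle,\qquad \|\hat y\|_2\le\|y_0\|_2,\qquad g(\hat y)\le\|y_0\|_2^2/2 .$$

*Proof.* The vector $y-\hat y$ is a subgradient of $g$ at $\hat y$. Thus $|\langle y-\hat y,w\rangle|\le g(w)$, which gives the first claim. Also $\langle y-\hat y,\hat y\rangle=g(\hat y)$, so
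$$g(\hat y)/2\le\langle y_0,\hat y\rangle-\|\hat y\|_2^2\le\|y_0\|_2^2/4 .$$
The remaining claims follow. ∎

### S2. Proof of Proposition 1

Fix $u$. The matrix $\hat J_t$ is independent of $u_t$, and $\hat J_t'$ is independent of $z_t$. Hence Lemma 2 applies to these vectors for all $t\le t_*$, except on an event of probability $4p^{-10m}$. This permits the union bound over $u$.

Put $\rho_t=\rho^{t-1}$, $u_1^0=(u,0)$ and $u_{t+1}^0=u_t-\eta J^\top z_t$. We prove by induction that
$$\|u_t^0\|_2\le\rho_t,\qquad |\langle\tilde u_t-u_t^0,w\rangle|\le\omega_tf(w)/2\quad\text{for all }w. \tag{S.5}$$
This holds at $t=1$. Assume it at $t$. Lemma 3 gives
$$\|u_t\|_2\le\rho_t,\qquad \omega_tf(u_t)\le\rho_t^2/2,\qquad |\langle u_t-u_t^0,w\rangle|\le\tfrac32\omega_tf(w). \tag{S.6}$$
Lemmas 2 and 3 then give
$$\|y_t\|_2^2\le\langle Ju_t,y_t\rangle,\qquad \|y_t\|_2\le\kappa\|u_t\|_2,\qquad |\langle Ju_t-y_t,w\rangle|\le\tfrac32\omega_tf_0(w). \tag{S.7}$$

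Let $h=(P-\hat P)u_t$. By Lemma 1, the definition of $f$ and (S.6),
$$\omega_tf_0(h)\le\frac{\omega_tf(u_t)}{12\kappa}+\omega_t\sqrt m\tau\kappa\rho_t\le\frac{\rho_t^2}{24\kappa}+2\kappa^2t^{3/2}\sqrt m\tau\rho_t^2\le\frac{\rho_t^2}{12\kappa}.$$
Using Lemma 1 and (S.7),
$$\begin{aligned}\|u_t\|_2^2/\kappa&\le\langle Ju_t,\hat Pu_t\rangle+\langle y_t,h\rangle+\langle Ju_t-y_t,h\rangle\\&\le\langle Ju_t,\hat Pu_t\rangle+\kappa\|y_t\|_2\|u_t\|_2+\rho_t^2/(8\kappa).\end{aligned}$$
The middle term is at most $\|u_t\|_2^2/(2\kappa)+\kappa^3\langle Ju_t,y_t\rangle$. Therefore
$$\langle Ju_t,z_t\rangle\ge\frac{\|u_t\|_2^2}{2\kappa}-\frac{\rho_t^2}{8\kappa}.$$
Since $\|z_t\|_2\le2\kappa^4\|u_t\|_2$ and $4\eta^2\kappa^{10}=\eta/(2\kappa)$,
$$\|u_{t+1}^0\|_2^2\le\Big(1-\frac\eta\kappa+4\eta^2\kappa^{10}\Big)\|u_t\|_2^2+\frac{\eta\rho_t^2}{4\kappa}\le\Big(1-\frac\eta{4\kappa}\Big)\rho_t^2=\rho_{t+1}^2 .$$
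Also $\|\eta z_t\|_2\le\rho_t/4\le\rho_{t+1}$, so Lemma 2 gives the second part of (S.5) at $t+1$. The induction is complete.

Summing over $t$ gives $\|v_m(u)\|_2\le C$ and
$$(u,0)-J^\top v_m(u)=\sum_{t\le t_*}(u_t^0-u_t)+u_{t_*+1}^0 .$$
By (S.5) and (S.6), the inner product of this vector with any $x$ is at most
$$\tfrac32f(x)\sum_t\omega_t+\sqrt m\tau\|x\|_2\le Cf(x)$$
in absolute value. ∎

### S3. Proof of Theorem 1

(a) Apply Proposition 1 with $m=s$ to $\mathcal N$. By (2.1), (S.4) and $\|\beta\|_1\le C_0\sqrt s$,
$$|u^\top\beta-v_s(u)^\top\mu|\le Cf(\beta,\delta^*)\le C(\sqrt s\tau+\Delta).$$
The projection vectors are independent of $\hat\mu$. Thus (S.3) with $y=10s\log p$ gives $|v_s(u)^\top(\hat\mu-\mu)|\le C\sqrt s\lambda$ for all $u\in\mathcal N$.

The objective defining $\hat\beta$ is therefore at most $C(\sqrt s\lambda+\Delta)$ at $\beta$, and hence also at $\hat\beta$. Since $\hat\beta-\beta$ is $2s$-sparse,
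$$\|\hat\beta-\beta\|_2\le2\max_{u\in\mathcal N}|u^\top(\hat\beta-\beta)|\le C(\sqrt s\lambda+\Delta).$$
The $\ell_1$ bound follows from the same sparsity.

(b) Proposition 1 with $m=1$ gives, for all $j$ and $(b,\delta)$,
$$|b_j-v_1(e_j)^\top J(b,\delta)|\le C\{(\tau+d\tau^2)\|b\|_1+\tau\|\delta\|_1\}. \tag{S.8}$$
By (2.1),
$$\hat\mu-\hat J(\beta,0)=(\hat\mu-\mu)+J(0,\delta^*)-(\hat J-J)(\beta,0).$$
By (S.3), (S.4) and (S.8), the inner products of these three terms with $v_1(e_j)$ are bounded by $C\lambda$, $C\Delta$ and $C\tau$, for all $j$. So $\beta$ is feasible, and $h=\check\beta-\beta$ satisfies $\|h\|_1\le2s\|h\|_\infty$.

Also by (S.3), $|v_1(e_j)^\top(\hat J-J)(e_l,0)|\le C\tau$ for all $j,l$. Combining this with (S.8) and the constraints gives
$$\|h\|_\infty\le2\kappa_1(\lambda+\Delta)+C(\tau+d\tau^2)\|h\|_1 .$$
The last term is at most $\|h\|_\infty/2$ for small $c_0$. This proves the cases $q=\infty$ and $q=1$. The case $q=2$ follows from $\|h\|_2^2\le\|h\|_1\|h\|_\infty$. ∎

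### S4. Proof of Theorem 2

Condition on all data outside $\mathcal S_2\cup\mathcal U_2$, on the events above, and write $v=v_1(e_j)$. For either initial estimator, Theorem 1 gives
$$\|\bar\beta\|_2\le C,\qquad \|\bar\beta-\beta\|_1\le C\sqrt s,\qquad \tau\|\bar\beta-\beta\|_1\le C(s\lambda\tau+\Delta).$$
For $\hat\beta$ this uses (3.1). For $\check\beta$ it also uses $s\tau\le c_0$ and $\sqrt s\Delta\le c_0$.

By (2.1), the conditional mean of $\tilde\beta_j$ is $\bar\beta_j+v^\top J(\beta-\bar\beta,\delta^*)$. By (S.8) and (S.4), it differs from $\beta_j$ by at most
$$C\{(\tau+d\tau^2)\|\bar\beta-\beta\|_1+\Delta\}\le C(s\lambda\tau+\Delta). \tag{S.9}$$
The variables $\varphi_r$ and $\varphi_k'$ have bounded fourth moments. Hence the conditional variance $\sigma_j^2$ of $\tilde\beta_j$ is at most $C/n$. This proves the first claim.

For a lower bound on the variance, let $w_r=\sum_{\ell=(r,\cdot)}v_\ell^\top X_{A_\ell}$. Apply (S.8) and (S.2) to $(e_j,(D_\ell e_j)_\ell)$ to obtain
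$$\Big|1-\sum_rE_r(w_rX_j)\Big|\le C(\tau+d\tau^2)\le\tfrac12 .$$
By Cauchy–Schwarz, $\sum_rE_rw_r^2\ge c$. Each $\varphi_r$ equals $w_r\epsilon$ plus a function of $X$, so its variance is at least $E_rw_r^2/C_0$. Thus $\sigma_j^2\ge c/n$.

The centered estimator is a sum of independent terms whose third absolute moments total at most $Cn^{-2}$. By the Berry–Esseen theorem, its standardized distribution function is within $Cn^{-1/2}$ of the normal one. Chebyshev's inequality gives $\hat\sigma_j^2-\sigma_j^2=O_P(n^{-3/2})$. Finally, (3.2) makes (S.9) of order $o(n^{-1/2})$. All constants are uniform in $j$ and the distribution. ∎

### S5. Proof of Theorem 3

It suffices to obtain each term of the bounds separately. Throughout, $\xi$ is uniform, $\epsilon\sim N(0,1)$, and covariates not otherwise specified are independent standard normal variables.

First take $X\sim N(0,I)$ independent of $\xi$. Even with complete covariates, the Kullback–Leibler divergence between $\beta$ and $\beta'$ is $n\|\beta-\beta'\|_2^2/2$. The pair $\pm cn^{-1/2}e_1$ gives the term $n^{-1/2}$. There are at least $e^{cs\log(p/s)}$ binary vectors of weight $s$ at mutual Hamming distance at least $s/2$ (Massart, 2007, Lemma 4.10). Scaling them by $c\lambda$ and applying Fano's inequality gives the term $\sqrt s\lambda$.

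The other terms come from hiding latent variables among the always recorded covariates.

**Lemma 4.** *Suppose that, given $V$, a pair $(O,T)$ with $T\in\mathbb R^M$ has density $F$ relative to a standard Gaussian law. Let $Z^0$ be an independent $M\times m_0$ standard Gaussian matrix. Form $Z$ by replacing a uniformly chosen column of $Z^0$ with $T$. Then*
$$\operatorname{TV}\{(V,O,Z),(V,O,Z^0)\}\le(E_0F^2/m_0)^{1/2},$$
*where under $E_0$, $V$ keeps its law and $(O,T)$ is standard Gaussian and independent of $V$.*

*Proof.* The two densities are $m_0^{-1}\sum_iF(O,Z_i)$ and $E_0(F\mid V,O)$, where $Z_i$ are the columns. Given $(V,O)$ under the reference law, the first is an average of independent, identically distributed variables whose mean is the second. Apply Cauchy–Schwarz. ∎

**Common reduction.** Each construction below has at most $sd\le p^{1/4}$ latent variables. Give each its own bin of $m_0\ge cp^{3/4}$ always recorded coordinates, excluding coordinate 1. Place it at a uniformly random position in its bin, the same for all subjects. Let $Q_+$ be the resulting mixture law of the observed data. Let $Q_0$ be the law obtained by overwriting all bins with independent standard normal noise.

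We verify two facts for each construction.

(i) $Q_0$ is invariant under changing the sign of $X_1$.

(ii) For each latent variable, the data outside its bin are a function of some $(V,O)$ as in Lemma 4, with $E_0F^2\le Cp^{1/8}$.

Overwriting the bins one at a time then gives
$$\operatorname{TV}(Q_+,Q_0)\le Cp^{1/4}(p^{1/8-3/4})^{1/2}=Cp^{-1/16}.$$
Changing the sign of $X_1$ preserves the class, changes $\beta_1=b$ to $-b$, and turns $Q_+$ into a mixture $Q_-$. By (i), $\operatorname{TV}(Q_+,Q_-)\to0$. Under one of the two mixtures, any estimator therefore errs by at least $|b|$ with probability at least $1/2-o(1)$.

Below, $\zeta=c_2\tau$ for a sufficiently small constant $c_2$.

**The term $s\lambda\tau$.** Let $T\sim N(0,I_{s-1})$ and $\zeta'=c_2\lambda$. With $\varepsilon\sim N(0,1)$, and with $T,\varepsilon,\epsilon,\xi$ independent, set
$$X_1=\zeta\mathbf 1^\top T+\varepsilon,\qquad Y=bX_1+\zeta'\mathbf 1^\top T+\epsilon,\qquad b=-\frac{(s-1)\zeta\zeta'}{1+(s-1)\zeta^2}.$$
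Then $|b|\ge cs\lambda\tau$. This distribution lies in the class, and $\Sigma^{-1}$ differs from the identity only on a block of size $s$. The choice of $b$ makes $X_1$ and $Y$ independent, which proves (i).

For the latent variable $T_i$, let $O$ collect $\zeta T_i+\varepsilon$ for all subjects and $\zeta'T_i+\epsilon$ for the supervised ones. Let $V$ contain the labels, the other latent variables and their positions, and the noise covariates outside the bin. Under a standard Gaussian law, the likelihood ratios for mean shifts $a$ and $a'$ have inner product $e^{a^\top a'}$. Thus
$$E_0F^2=(1-2\zeta^2)^{-N/2}(1-2\zeta^2-2\zeta'^2)^{-n/2}\le p^{Cc_2^2},$$
which proves (ii).

**The term $\theta\Delta$.** A lower bound for $\beta_1$ also bounds the $\ell_2$ error. If $d<10\sqrt s$, then $\Delta\le10s\lambda\tau$, and the previous construction suffices. Assume $d\ge10\sqrt s$.

*Step 1: a sparse graph.* Set
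$$\nu=\lceil sd\tau^2\rceil,\qquad q=\nu\Big\lfloor\frac{s-1}{R\nu}\Big\rfloor,\qquad d_0=\lfloor d/8\rfloor,\qquad K=\frac{qd_0}\nu,\qquad \gamma=\theta\zeta .$$
Either $\nu=1$ and $\theta=1$, or $\sqrt s\Delta>1$ and $\nu\le2\sqrt s\Delta$. In both cases, (3.1) gives
$$\theta\le1,\qquad \frac s{4R}\le q\le\frac{s-1}R,\qquad RK\tau^2\le1,\qquad d\nu\tau^2\le1. \tag{S.10}$$

Choose disjoint sets $B_r\subseteq a(r)^c$ of size $q$, and let $W$ collect these $Rq$ covariates. There are $RK$ latent variables, $K$ for each group. Each latent variable $i$ of Group $r$ has a set $N_i\subseteq B_r$ of $\nu$ neighbors.

If $\nu=1$, fix these sets so that every element of $B_r$ has degree $d_0$. If $\nu>1$, cut $B_r$ into $\nu$ equal parts and draw one uniform element from each part, independently for each $i$. The degrees are then binomial with mean $d_0$. All are below $d$, except with probability at most $s(ed_0/d)^d\le s2^{-d}\le10^{-3}$.

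Let $\Gamma\in\mathbb R^{RK\times Rq}$ have rows $\Gamma_i=\gamma\mathbf 1_{N_i}$. The mixtures $Q_\pm$ and $Q_0$ also average over $\Gamma$. Discarding the exceptional graphs lowers the error probability by at most $10^{-3}$.

*Step 2: the distribution.* Let $\mathbf 1_g$ indicate the latent variables of Group $g$. Put
$$k_g=\mathbf 1_g-\frac{\mathbf 1}R,\qquad H=\frac{\zeta^2}R\sum_gk_gk_g^\top,\qquad h'=\frac\zeta{R(1+\gamma^2d_0)},\qquad h=-\gamma^2d_0h' .$$
Then $h'-h=\zeta/R$, $|h|,|h'|\le\zeta$, $\|H\|\le c_2^2$ and $H_{ii}\le\zeta^2$. Let $X_1$ be a uniform sign independent of $\xi$. With independent $\varepsilon\sim N(0,I)$, define
$$T\mid(\xi=g,X_1)\sim N\big(X_1(h\mathbf 1-\zeta k_g),\,I-H\big),\qquad W=\Gamma^\top(T-h'X_1\mathbf 1)+\varepsilon,$$
$$Y=bX_1+s^{-1/2}\mathbf 1^\top W+\epsilon,\qquad b=\zeta\gamma qd_0/\sqrt s\ \ge\ c\theta\Delta .$$

Suppose that all degrees are below $d$. Since $X_1$ and $T$ are always recorded, (C1) and (C5) hold. Conditions (C2) and (C4) are immediate. By (S.10),
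$$\|\Gamma\|\le\gamma\sqrt{d\nu}\le c_2,\qquad \zeta\sqrt{RK}\le c_2 .$$
Within each group, $X$ is therefore obtained from a sign and independent standard normal variables by a linear map within $Cc_2$ of the identity. This gives (C3).

Unconditionally, $(X_1,T-hX_1\mathbf 1,\varepsilon)$ is centered with identity covariance. Hence the nontrivial block of $\Sigma^{-1}$ is the matrix of the quadratic form
$$x_1^2+\|t-hx_1\mathbf 1\|_2^2+\|w-\Gamma^\top(t-h'x_1\mathbf 1)\|_2^2 .$$
When $\nu=1$, the coefficient of $x_1t_i$ is $-2(h+\gamma^2d_0h')=0$. The rows for $X_1$, $W_l$ and $T_i$ then have at most $Rq$, $d_0+1$ and $d_0$ nonzero off-diagonal entries. This gives the last assertion of the theorem.

*Step 3: verification of (i).* Given $(\xi=g,X_1,\Gamma)$, the mean of $T-h'X_1\mathbf 1$ is $-\zeta X_1\mathbf 1_g$. The mean of $W$ is therefore supported on $B_g$, which Group $g$ does not record. The mean of $Y$ is
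$$X_1\big(b-\zeta\gamma K\nu/\sqrt s\big)=0 .$$
Thus the recorded part of $(W,Y)$ is conditionally centered Gaussian, with a covariance that does not depend on $X_1$. This proves (i).

*Step 4: verification of (ii).* Fix $i$. Let $V$ contain $(\xi,X_1,T_{-i},\epsilon)$ for all subjects, the other rows of $\Gamma$, the other positions, and the noise covariates outside the bin. Let $O$ collect $\Gamma_i(T_i-h'X_1)+\varepsilon$ over subjects. The row $\Gamma_i$ is independent of $V$.

For one subject, the law of $T_i$ given $V$ is $N(a,\varsigma^2)$. Since $I\preceq(I-H)^{-1}\preceq I+2H$, we have $1\le\varsigma^{-2}\le1+2\zeta^2$. Given $(\xi,X_1)$, the variable $a$ is Gaussian, with mean at most $2\zeta$ in absolute value and variance at most $1-\varsigma^2\le2\zeta^2$. Let $L$ be the density of $N(a,\varsigma^2)$ relative to $N(0,1)$. Gaussian integration gives
$$E_0L^4=\frac{E\exp\{6a^2/(4-3\varsigma^2)\}}{\varsigma^3(4-3\varsigma^2)^{1/2}}\le e^{C\zeta^2}.$$

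Let $N_i'$ be an independent copy of $N_i$, and put $x=\gamma^2|N_i\cap N_i'|\le c_2^2$. Integrate over $O$ using the identity for mean shifts. Then apply Cauchy–Schwarz and the bound $E_0e^{2x(T_i-h'X_1)^2}\le e^{Cx}$. This yields
$$E_0F^2=E_x\Big[E_0\big\{L^2e^{x(T_i-h'X_1)^2}\big\}\Big]^M\le e^{CM\zeta^2}\,E_xe^{CMx}.$$

The first factor is $p^{Cc_2^2}$. If $\nu=1$, the second has the same bound. If $\nu>1$, then $|N_i\cap N_i'|$ is $\operatorname{Bin}(\nu,\nu/q)$, $M\gamma^2=c_2^2\log(1/\Delta)$ and $\nu^2/q\le16R\Delta^2$. Therefore
$$E_xe^{CMx}\le\exp\big\{(\nu^2/q)\,\Delta^{-Cc_2^2}\big\}\le e^{16R}$$
for small $c_2$. This proves (ii) and completes the proof. ∎
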